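\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\impr}{impr}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Convergence time of delay-aware load balancing in low-dimensional and general networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ servers that minimize the sum of communication delays and handling times by pairwise exchanges of requests. In each step a random server chooses a partner, and $m$ steps form a round. Skowron and Rzadca observed in simulations that greedily chosen partners give a nearly optimal assignment in about a dozen iterations. We show that the geometry of the latencies decides whether fast convergence can be guaranteed.

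Let the latencies form a metric of fixed dimension $d\ge1$ with $L$ relevant distance scales, and let the marginal handling costs be convex and of fixed polynomial growth. From a state of cost $F_0$, the greedy algorithm comes within a factor $1+\eps$ of the optimum $F^*$ in $O(L(\eps^{-d}+\log(F_0/F^*)))$ expected rounds. The bound does not otherwise depend on $m$ or on the servers' speeds. For integer $d$, no rule for choosing partners improves on the term $L\eps^{-d}$ in the worst case over starting states.

For servers of comparable speeds and idle handling times, we give a rule that chooses partners without looking at their loads and loses only a factor $O(1/\eps)$. Uniformly random partners need $\Omega(m)$ rounds even on a line.

Without a bound on the dimension, the greedy algorithm can need $\Omega(\sqrt m)$ rounds to reach a 3\% error. This happens with linear handling times, polynomially related speeds, and all requests initially at their owners.
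\end{abstract}

\section{Introduction}

A content delivery network or a federation of datacenters can relieve a busy server by relaying some of its requests. A relayed request waits less but travels farther. As demand changes all the time, the servers should settle this trade-off quickly, with few messages and without a coordinator.

Skowron and Rzadca~\cite{SR12} proposed a simple mechanism for this task. A server contacts one partner, and the two divide optimally all the requests assigned to them, including the requests of third parties. In their algorithm, MinE, the partner is the server that yields the largest improvement. In simulations with up to 300 servers, MinE reached a 0.1\% error in at most 11 iterations, and it remained fast with thousands of servers. Their conclusion that such systems can be managed in a distributed way rests on these simulations, as no convergence rate is proved. A later paper~\cite{SR14} analyzes randomly chosen partners and general load functions. However, uniformly random partners can require $\Omega(m)$ exchanges per server (Proposition~\ref{prop:uniform}), so they cannot explain the observed speed.

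Without latencies, an exchange is an averaging step, and such processes are well understood~\cite{BGPS,SS}. With latencies, requests are no longer interchangeable. A server may hold small portions of the load of many owners, each of which should go to a different place. A single exchange then removes only a small part of the error. We show that in low dimension such portions can always be moved in a few bundles, and that in high dimension MinE itself can create portions that cannot be bundled.

We work in the asynchronous model, where each exchange is initiated by a random server and a round consists of $m$ exchanges. The latencies form a metric, and marginal costs are convex and polynomially growing. We prove the following.

(i) In fixed dimension $d$, MinE reaches relative error $\eps$ from any state in $O(L(\eps^{-d}+\log(F_0/F^*)))$ expected rounds (Theorem~\ref{thm:mine}). Here $L$ is at most logarithmic in the ratio of the network diameter to the optimal mean response time. In the model of~\cite{SR12}, with requests starting at their owners, polynomially related speeds and fixed $\eps$, the bound is $O(\log^2m)$ for all loads and all diameters.

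(ii) If the servers are comparable, partners can be drawn from a fixed distribution, at the cost of a factor $O(1/\eps)$ (Theorem~\ref{thm:ring}). The dissemination of loads, on which MinE relies, is then unnecessary.

(iii) For integer $d$, every partner rule needs $\Omega(L\eps^{-d})$ rounds from some state with $F_0\le2F^*$ (Theorem~\ref{thm:all}). For such starts the worst-case convergence time is therefore $\Theta(L\eps^{-d})$, and MinE attains it.

(iv) In general metrics with polynomially related speeds, MinE can need $\Omega(\sqrt m)$ rounds from the natural starting state (Theorem~\ref{thm:sqrt}). Thus the behavior seen in the simulations does not extend to all networks.

\section{Mathematical model}\label{sec:model}

\noindent\textbf{Servers, requests, latencies}\quad
There are $m\ge2$ servers. Server $k$ owns a divisible load $n_k\ge0$, and $n=\sum_kn_k>0$. A \emph{state} is a matrix $r\ge0$ with $\sum_jr_{kj}=n_k$, where $r_{kj}$ is the amount of $k$'s requests held by $j$. The load of $j$ is $l_j=\sum_kr_{kj}$. In the \emph{local state}, $r_{kk}=n_k$ for all $k$. The latencies $c_{ij}\ge0$ are finite and symmetric, satisfy the triangle inequality, and have $c_{ii}=0$. The largest is $c_{\max}$ and the smallest positive one is $c_{\min}$.
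\medskip

\noindent\textbf{Processing times}\quad
The total processing time is
\[
F=\sum_jh_j(l_j)+C,\qquad C=\sum_{k,j}c_{kj}r_{kj}.
\]
We assume that $h_j(0)=0$, and that the derivative $h_j'$ is convex, nondecreasing, and positive on $(0,\infty)$. We also assume that for some $q\ge1$,
\begin{equation}\label{eq:growth}
h_j'(tx)\le t^qh_j'(x)\qquad(t\ge1,\ x\ge0).
\end{equation}
The \emph{linear model} of~\cite{SR12} has $h_j(l)=l^2/(2s_j)$, where $s_j$ is the speed of $j$, and $q=1$. Polynomials of degree $q+1$ with nonnegative coefficients also qualify. So does the queueing cost $l/(\mu_j-l)$, with $q=2/\kappa$, if its derivative is continued along its tangent beyond utilization $1-\kappa$.

We call $p_j=h_j'(l_j)$ the \emph{price} of $j$. We fix an optimal state $r^*$ and mark its quantities with a star. The optimal mean response time is $\tau=F^*/n$.
\medskip

\noindent\textbf{Exchanges, rounds}\quad
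An \emph{exchange} between $i$ and $j$ divides the requests held by these two servers so as to minimize $F$. In the linear model this is Algorithm~1 of~\cite{SR12}. We write $\impr(i,j)$ for the resulting decrease of $F$, and put $\impr(i,i)=0$. After an exchange,
\begin{equation}\label{eq:kkt}
r_{kj}>0\ \Longrightarrow\ p_j+c_{kj}\le p_i+c_{ki},
\end{equation}
and the same holds with $i$ and $j$ swapped.

In each \emph{step} an \emph{initiator} is drawn uniformly and independently, as in~\cite{BGPS}. (In the simulations of~\cite{SR12}, each server instead acts once per iteration.) A \emph{partner rule} selects its partner, and the two perform an exchange. Under \emph{MinE}, initiator $i$ selects a $j$ that maximizes $\impr(i,j)$. All our results hold for any way of breaking ties, both between partners and within an exchange.

A \emph{round} is $m$ steps. Thus we count exchanges per server on average, and one server may be a partner many times in a round. Let $F_0$ be the initial cost. For $0<\eps\le1$, let $T_\eps$ be the number of steps until $F\le(1+\eps)F^*$, divided by $m$.
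\medskip

\noindent\textbf{Dimension}\quad
The network has \emph{dimension $d\ge1$ with constant $\alpha$} if, for all $R>0$ and $0<\delta\le1$, a set of servers with pairwise latencies in $[\delta R,R]$ has at most $\alpha\delta^{-d}$ elements~\cite{Assouad}. Every subset of a $d$-dimensional normed space qualifies, however unevenly it is spread. Every doubling metric qualifies for a suitable $d$. In bounds on $T_\eps$, hidden constants depend only on $\alpha$ and $d$.
\medskip

\noindent\textbf{Scales}\quad
A list of positive \emph{scales} $R_1,\dots,R_L$, with $R_{t+1}=2R_t$, is \emph{adequate} if
(a) $R_1\le\tau$ or $R_1<c_{\min}$, and
(b) in every state reachable from the initial one, $r_{ki}r^*_{kj}>0$ implies $c_{ij}\le R_L$.
There is always an adequate list with
\[
L\le2+\log_2\max(1,c_{\max}/\tau).
\]
There is also one with $L\le3+\log_2(c_{\max}/c_{\min})$ that depends on the latencies alone. A third bound does not involve the latencies at all.

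\begin{lemma}\label{lem:scales}
Consider the linear model started from the local state, and let $\sigma=s_{\max}/s_{\min}$. Then $F_0/F^*\le m\sigma$, and there is an adequate list with $L=O(\log(m\sigma))$.
\end{lemma}
\begin{proof}
We have $F_0\le n^2/(2s_{\min})$, and the Cauchy--Schwarz inequality gives $F^*\ge n^2/(2ms_{\max})$. This proves the first claim and allows $R_1=n/(2ms_{\max})$.

No price exceeds $P=n/s_{\min}$. When $j$ first receives requests of $k$, say from $i$, condition~\eqref{eq:kkt} gives $c_{kj}\le c_{ki}+P$. Hence $r_{ki}>0$ implies $c_{ki}\le(m-1)P$. The state $r^*$ satisfies~\eqref{eq:kkt} for all pairs, and taking $i=k$ shows that $r^*_{kj}>0$ implies $c_{kj}\le P$. So $R_L\ge mP=2m^2\sigma R_1$ suffices.
\end{proof}

\section{Distance to the optimal solution}\label{sec:distance}

In this section we bound the error of a state $r$ by the gains of individual transfers, and we group the transfers by location. We use a step length $0<\theta\le1/(2q)$ and a precision $0<\delta\le1$.

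\subsection{Gains of transfers}

For $x,y\ge0$ and each $h=h_j$ we have
\begin{align}
h'((1-\theta)x)&\ge(1-q\theta)h'(x),\label{eq:down}\\
h'(x+\theta y)&\le(1+2q\theta)h'(x)+\theta h'(y).\label{eq:up}
\end{align}
The first inequality follows from~\eqref{eq:growth} and $(1-\theta)^q\ge1-q\theta$. For the second, convexity bounds the left side by $(1-\theta)h'(x/(1-\theta))+\theta h'(y)$, and we apply~\eqref{eq:growth} with $(1-\theta)^{-q}\le1+2q\theta$. Accordingly, we define
\begin{gather*}
p_i^-=(1-q\theta)p_i,\qquad p_j^+=(1+2q\theta)p_j+\theta p_j^*,\\
G_{kij}=p_i^-+c_{ki}-p_j^+-c_{kj}.
\end{gather*}
The number $G_{kij}$ is a cautious estimate of the gain from moving one request of $k$ from $i$ to $j$.

\begin{lemma}\label{lem:move}
If $0\le x_k\le r_{ki}$ for all $k$, and $\sum_kx_k\le\theta\min(l_i,y)$, then $\impr(i,j)$ is at least
\[
\sum_kx_k\bigl(p_i^-+c_{ki}-(1+2q\theta)p_j-\theta h_j'(y)-c_{kj}\bigr).
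\]
For $y=l_j^*$ this sum equals $\sum_kx_kG_{kij}$.
\end{lemma}
\begin{proof}
For $i=j$ the sum is not positive. Otherwise move $x_k$ requests of each $k$ from $i$ to $j$. During the move the price of $i$ is bounded from below by~\eqref{eq:down}, and the price of $j$ from above by~\eqref{eq:up}. The exchange is at least as good as this move.
\end{proof}

Let $f_{kij}=r_{ki}r^*_{kj}/n_k$, or $0$ if $n_k=0$. This is a plan for turning $r$ into $r^*$, since $\sum_jf_{kij}=r_{ki}$ and $\sum_if_{kij}=r^*_{kj}$.

\begin{lemma}\label{lem:gain}
Each of $\sum_jp_jl_j+C$, $\sum_jp_jl_j^*$ and $\sum_jp_j^*l_j^*$ is at most $2qF$. Moreover,
\[
\sum_{k,i,j}f_{kij}G_{kij}\ge F-F^*-8q^2\theta F.
\]
\end{lemma}
\begin{proof}
Integrating $h_j'(z)\ge(z/x)^qh_j'(x)$ over $z\in[0,x]$ gives $xh_j'(x)\le(q+1)h_j(x)$. This bounds the first and the third quantity. By convexity,
\begin{equation}\label{eq:convex}
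p_jl_j^*\le p_jl_j-h_j(l_j)+h_j(l_j^*).
\end{equation}
The right side is at most $qh_j(l_j)+h_j(l_j^*)$, which bounds the second quantity. Finally, $\sum f_{kij}G_{kij}$ equals
\begin{multline*}
\Bigl(\sum_jp_j(l_j-l_j^*)+C-C^*\Bigr)\\
-\theta\sum_j\bigl(qp_jl_j+2qp_jl_j^*+p_j^*l_j^*\bigr).
\end{multline*}
The first bracket is at least $F-F^*$ by~\eqref{eq:convex}. The last sum is at most $(6q^2+2q)F\le8q^2F$.
\end{proof}

\subsection{Cells}\label{sec:cells}

Fix an adequate list. For each scale $R$ choose a maximal set of servers, the \emph{centers}, with pairwise latencies above $\delta R/2$. Assigning each server to its closest center partitions the servers into \emph{cells} of diameter at most $\delta R$. We treat cells of different scales as distinct.

A cell of scale $R$ is \emph{near} $i$ if it contains a server within latency $R$ of $i$. The centers of these cells have pairwise latencies in $[\delta R/2,3R]$. So at each scale at most
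\[
K=\alpha(6/\delta)^d
\]
cells are near $i$.

Let $f_{ij}=\sum_kf_{kij}$. If $f_{ij}>0$, let $V_{ij}$ be the cell of $j$ at the smallest scale $R\ge c_{ij}$, which exists by~(b). This cell is near both $i$ and $j$. If $R>R_1$, its diameter is at most $2\delta c_{ij}$. If $R=R_1$, its diameter is at most $\delta\tau$, by~(a). Since $c_{ij}\le c_{ki}+c_{kj}$,
\begin{equation}\label{eq:diam}
\sum_{k,i,j}f_{kij}\diam V_{ij}\le\delta(2C+2C^*+\tau n)\le5\delta F.
\end{equation}

\section{Greedy partners}\label{sec:greedy}

\subsection{Error estimation}

The plan $f$ may use all pairs of servers. We replace it by an almost equally good plan in which each server is responsible for few pairs. A fast server may still have to deal with many slow ones, but then the slow ones are responsible for these pairs. This is why the speeds do not enter the bound.

\begin{lemma}\label{lem:sparse}
There are numbers $g_{kij}\ge0$, with $g_{ij}=\sum_kg_{kij}$, such that
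(i) $\sum_jg_{kij}=r_{ki}$ and $\sum_ig_{ij}=l_j^*$;
(ii) $\sum g_{kij}G_{kij}\ge\sum f_{kij}G_{kij}-5\delta F$; and
(iii) each pair $(i,j)$ with $g_{ij}>0$ can be charged to $i$ or to $j$ so that no server is charged more than $2KL$ times.
\end{lemma}
\begin{proof}
Put each pair $(i,j)$ with $f_{ij}>0$ into the group $(U,V)$, where $V=V_{ij}$ and $U$ is the cell of $i$ at the same scale. View a group as a bipartite graph with edge weights $f_{ij}$, with senders on one side and receivers on the other. While this graph has a cycle, alternately raise and lower the weights along it until an edge vanishes. We obtain weights $g_{ij}\ge0$ supported on a forest, with an unchanged total at each vertex. Define
\[
g_{kij}=g_{ij}\,\frac{\sum_{j'}f_{kij'}}{\sum_{j'}f_{ij'}},
\]
where both sums run over the pairs $(i,j')$ of the group.

Within the group, $i$ sends as many requests of $k$ as before, and $j$ receives the same total as before. This gives~(i). By~(i), the two sums in~(ii) differ only in the terms $c_{kj}$. Every request still goes to the same cell $V$, on which $c_{kj}$ varies by at most $\diam V$. Thus~\eqref{eq:diam} gives~(ii).

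Root every tree and charge each edge to its child endpoint. In one group a server is charged at most once as a sender and once as a receiver. If $i$ is a sender in $(U,V)$, then $V$ is near $i$, and $V$ determines $U$. So $i$ is a sender in at most $KL$ groups. Symmetrically, it is a receiver in at most $KL$ groups.
\end{proof}

Let $B_i=\max_j\impr(i,j)$, and let $\psi=(F-F^*)/F$. The next proposition says that if no server has a good partner, then the error is small. Unlike the estimate in~\cite{SR12}, it does not require negative cycles to be removed first.

\begin{proposition}\label{prop:error}
If $\psi>0$, then $F-F^*\le W(\psi)\sum_iB_i$, where
\[
W(\psi)=4\alpha L(120/\psi)^d+128q^2/\psi.
\]
\end{proposition}
\begin{proof}
Take $\theta=\psi/(32q^2)$ and $\delta=\psi/20$. By Lemmas~\ref{lem:gain} and~\ref{lem:sparse},
\[
\sum g_{kij}G_{kij}\ge(F-F^*)/2.
\]
For a pair with $g_{ij}>0$, apply Lemma~\ref{lem:move} with $y=l_j^*$ and $x_k=\lambda g_{kij}$, where $\lambda=\min(1,\theta l_i/g_{ij},\theta l_j^*/g_{ij})$. As $\impr(i,j)\le\min(B_i,B_j)$, we get
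\begin{align*}
\sum_kg_{kij}G_{kij}&\le\impr(i,j)/\lambda\\
&\le\min(B_i,B_j)+\frac{g_{ij}}{\theta l_i}B_i+\frac{g_{ij}}{\theta l_j^*}B_j.
\end{align*}
Sum over these pairs. By~(iii), the first terms contribute at most $2KL\sum_iB_i$. By~(i), the others contribute at most $(2/\theta)\sum_iB_i$. Finally, $4KL+4/\theta=W(\psi)$.
\end{proof}

\subsection{Convergence time}

\begin{lemma}\label{lem:drift}
Let $W$ be positive and nonincreasing, with $W(2x)\le W(x)/2$. Suppose that whenever $F>(1+\eps)F^*$, a step decreases $F$ by at least $(F-F^*)/(mW(\psi))$ in expectation. Then
\[
\E T_\eps\le4W(\eps/2)+2W(1/2)\bigl(1+\log_2(F_0/F^*)\bigr).
\]
\end{lemma}
\begin{proof}
The error $Z=F/F^*-1$ never increases. For $z=\eps,2\eps,4\eps,\dots$, consider the steps that begin with $z<Z\le2z$. In these steps $\psi\ge\bar z/2$, where $\bar z=\min(z,1)$. Each of them decreases $Z$ by at least $z/(mW(\bar z/2))$ in conditional expectation, and together they decrease it by at most $2z$. Their expected number is thus at most $2mW(\bar z/2)$. The terms with $z\le1$ sum to at most $4mW(\eps/2)$. At most $1+\log_2(F_0/F^*)$ values $z>1$ occur.
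\end{proof}

\begin{theorem}\label{thm:mine}
In a network of dimension $d$ with an adequate list of $L$ scales, MinE started from any state satisfies
\[
\E T_\eps=O\Bigl(L\eps^{-d}+\frac{q^2}{\eps}+(L+q^2)\log\frac{F_0}{F^*}\Bigr).
\]
In the linear model started from the local state, with speed ratio $\sigma$, this is $O(\eps^{-d}\log(m\sigma)+\log^2(m\sigma))$.
\end{theorem}
\begin{proof}
A step decreases $F$ by $\frac1m\sum_iB_i$ in expectation. Apply Proposition~\ref{prop:error} and Lemma~\ref{lem:drift}, and then Lemma~\ref{lem:scales}.
\end{proof}

The scales, the cells and $\eps$ appear only in the analysis. MinE does not need to know them.

\section{Load-oblivious partners}\label{sec:ring}

To find its best partner, an initiator needs current information about every other server. A uniformly random partner requires no information, but can be slow.

\begin{proposition}\label{prop:uniform}
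For even $m$ there is an instance of the linear model on a line, with unit speeds, in which uniformly random partners give $T_{0.4}>(m-1)/8$ from the local state with probability at least $1/2$.
\end{proposition}
\begin{proof}
At each of the points $5,10,\dots,5m/2$ place two servers, with own loads $2$ and $0$. Then $F^*=m/2$. By induction, an exchange involves load at most $4$, so by~\eqref{eq:kkt} no request leaves its point. A point costs $2$ until its two servers meet, and at least $1$ afterwards. A step is such a meeting with probability $1/(m-1)$. By Markov's inequality, with probability at least $1/2$ there are at most $m/4$ meetings in $(m-1)/8$ rounds. Then $F\ge3m/4$.
\end{proof}

We now give a fixed distribution that works. Build the cells of Section~\ref{sec:cells} once, for an adequate list and $\delta=\eps/80$. Under the \emph{ring rule}, initiator $i$ draws uniformly a scale, then a cell of that scale near $i$, and then a server of that cell. With the list that depends only on the latencies, the rule uses no information about loads.

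We call the servers \emph{$\sigma$-comparable} if, for all $i$, $j$ and $x$,
\begin{equation}\label{eq:comp}
h_i'(x)\le\sigma h_j'(x),\qquad h_i'(0)\le h_j'(0)+c_{ij}.
\end{equation}
The second condition says that an idle system relays nothing, which is also assumed in~\cite{SR14}. In the linear model,~\eqref{eq:comp} holds with $\sigma=s_{\max}/s_{\min}$.

\begin{theorem}\label{thm:ring}
In a network of dimension $d$ with $\sigma$-comparable servers, the ring rule with an adequate list of $L$ scales satisfies, from any state,
\[
\E T_\eps=O\Bigl(q(q+\sigma)L\eps^{-d}\Bigl(\frac1\eps+\log\frac{F_0}{F^*}\Bigr)\Bigr).
\]
If each step instead uses precision $\eps/80$ or $1/80$ with equal probability, the bound improves to
\[
O\bigl(q(q+\sigma)L(\eps^{-d-1}+\log(F_0/F^*))\bigr).
\]
\end{theorem}

The difficulty is that $i$ is unlikely to draw the particular server $j$ to which the plan sends its requests. We therefore consider two other exchanges: $i$ sends requests to a random member of $V_{ij}$, and $j$ takes requests from a random member of $V_{ij}$. The first is good if the mean price in the cell is low, and the second if it is high. In a weighted sum of their gains, the mean price cancels.

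\begin{proof}
Suppose that $F>(1+\eps)F^*$, so $\psi\ge\eps/2$. Take $\theta=\psi/(64q(q+\sigma))$. For a cell $V$, let $\bar p(V)$ be the mean of $p_w$, and $I(i,V)$ the mean of $\impr(i,w)$, over $w\in V$. Put
\[
A=\sum_i\ \sum_{V\text{ near }i}I(i,V).
\]
A step decreases $F$ by at least $A/(mKL)$ in expectation. We bound $A$ in two ways. Write $\bar p_{ij}=\bar p(V_{ij})$ and $D_{ij}=\diam V_{ij}$.

(sending) Fix $i$, a cell $V$ near $i$, and $w\in V$. Apply Lemma~\ref{lem:move} to the pair $(i,w)$ with $y=l_i$ and $x_k=\theta\sum_{j:V_{ij}=V}f_{kij}$. Use $h_w'(l_i)\le\sigma p_i$, and $c_{kw}\le c_{kj}+\diam V$ for $j\in V$. Averaging over $w$ and summing over $i$ and $V$ gives
\begin{multline}\label{eq:push}
A\ge\theta\sum f_{kij}\bigl(p_i^-+c_{ki}-c_{kj}\\
-(1+2q\theta)\bar p_{ij}-\theta\sigma p_i-D_{ij}\bigr).
\end{multline}

(taking) Fix $j$ and a cell $V\ni j$, and let $b=\sum_{i:V_{ij}=V}f_{ij}\le l_j^*$. For $w\in V$ put $x=\max(l_w-\theta b,0)$. We claim that
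\[
\impr(j,w)\ge\theta b\bigl(h_w'(x)-p_j^+-\diam V\bigr).
\]
If $w\ne j$ and $l_w\ge\theta b$, move any $\theta b$ requests from $w$ to $j$. The price of $w$ stays at least $h_w'(x)$, the price of $j$ stays at most $p_j^+$, and the latency of a request grows by at most $c_{wj}$. This proves the claim. Otherwise $w=j$ or $x=0$, and the bracket is not positive, by monotonicity of $h_j'$ and~\eqref{eq:comp}.

By~\eqref{eq:up} and~\eqref{eq:comp},
\[
p_w\le h_w'(x+\theta b)\le(1+2q\theta)h_w'(x)+\theta\sigma p_j^*.
\]
Hence $h_w'(x)\ge(1-2q\theta)p_w-\theta\sigma p_j^*$. Averaging over $w$ and summing over $j$ and $V$ gives
\begin{multline}\label{eq:pull}
A\ge\theta\sum f_{kij}\bigl((1-2q\theta)\bar p_{ij}-p_j^+\\
-\theta\sigma p_j^*-D_{ij}\bigr).
\end{multline}

(combining) Multiply~\eqref{eq:push} by $(1-2q\theta)/(1+2q\theta)$, which lies in $[1-4q\theta,1]$, and add~\eqref{eq:pull}. The terms $\bar p_{ij}$ cancel, and we obtain
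\begin{multline*}
2A/\theta\ge\sum f_{kij}\bigl(G_{kij}-4q\theta(p_i+c_{ki})\\
-\theta\sigma(p_i+p_j^*)-2D_{ij}\bigr).
\end{multline*}
By Lemma~\ref{lem:gain} and~\eqref{eq:diam}, the right side is at least
\[
F-F^*-(16q^2+4q\sigma)\theta F-10\delta F\ge(F-F^*)/2.
\]
So Lemma~\ref{lem:drift} applies with $W(\psi)=256q(q+\sigma)KL/\psi$ and $K=\alpha(480/\eps)^d$. This proves the first bound.

Mixing two precisions retains at least half of the expected decrease of each. Use precision $1/80$ in the analysis until $F\le2F^*$, and precision $\eps/80$ afterwards. This gives the second bound.
\end{proof}

On the instance of Proposition~\ref{prop:uniform}, the ring rule takes $O(\log m)$ expected rounds for any fixed $\eps$.

\section{Lower bounds}\label{sec:lower}

Both constructions below are in the linear model. They have many slow servers, which own requests but can hold almost none, and few fast servers. The load of each slow owner ends up on a fast server from which only one particular exchange can remove it.

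\subsection{Arbitrary partner rules}

\begin{theorem}\label{thm:all}
For each integer $d\ge1$ there is a constant $\alpha_d$ with the following property. For all $\eps\le1/8$ and integers $L\ge6$, there are an instance of the linear model, of dimension $d$ with constant $\alpha_d$, and an initial state with $F_0\le2F^*$ and an adequate list of $L$ scales, such that every partner rule has
\[
T_\eps\ge(L-5)(16\eps)^{-d}/8
\]
with probability at least $1/2$. The rule may know the whole state.
\end{theorem}
\begin{proof}
(network) Let $g=\lfloor1/(8\eps)\rfloor$ and $\gamma=1/(2g)$, so that $g\ge1/(16\eps)$ and $4\eps\le\gamma\le1/2$. Let $X=\{0,1/g,\dots,(g-1)/g\}^d$, $\Lambda=L-5$ and $M=\Lambda g^d$.

The \emph{base graph} has a vertex $o$ and, for each level $t=1,\dots,\Lambda$, two \emph{layers} $\{k_{tv}\}_{v\in X}$ and $\{b_{tv}\}_{v\in X}$. Within a layer, $v$ and $v'$ are joined by an edge of length $2^t\|v-v'\|_\infty$. The vertex $k_{tv}$ is joined to $b_{tv}$ by an edge of length $2^t$, and to $o$ by an edge of length $(1+\gamma)2^t$. Distinct vertices are at distance at least $4\gamma$.

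A server is a vertex together with a \emph{height} in $[0,\gamma/4]$. The latency is the graph distance plus the difference of heights. Let $u$ range over $M$ distinct heights. The $2M$ \emph{fast} servers are $a_u=(o,u)$ and $b_{tv}=(b_{tv},0)$. The $M^2$ \emph{slow} servers are $k_{tvu}=(k_{tv},u)$. Every fast server other than $b_{tv}$ and $a_u$ is strictly farther from $k_{tvu}$ than $a_u$ is.

(dimension) Take a set of vertices with pairwise distances in $[\delta R,R]$. If it meets a level with $2^t>R$, it lies within one layer and has at most $(2/\delta)^d$ elements. Suppose it does not. Level $t$ lies within $3\cdot2^t$ of $o$, so $o$ and the levels with $2^t<\delta R/6$ contribute at most one element together. Any other level contributes at most $2(7\cdot2^t/(\delta R))^d$. The sum over $2^t\le R$ is $O(\delta^{-d})$.

Now take a set of servers with pairwise latencies in $[\delta R,R]$. If $\delta R\ge\gamma/2$, dropping the heights leaves distances in $[\delta R/2,R]$, and the previous bound applies. If $R<4\gamma$, the set lies over one vertex and has at most $2/\delta$ elements. Otherwise it lies over $O((R/\gamma)^d)$ vertices, with at most $1+\gamma/(4\delta R)\le(\gamma/(\delta R))^d$ elements over each. In all cases its size is $O(\delta^{-d})$.

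(loads) Slow servers have speed $\eta$ and fast ones have speed $1/\eta$. We let $\eta\to0$ with everything else fixed. The server $k_{tvu}$ owns load $2^{-t}$, all of which initially lies on $a_u$. Fast servers own nothing. Thus $F_0=(1+\gamma)M^2+o(1)$.

In any state of cost at most $F_0$, the slow servers hold load $o(1)$ and the fast servers have prices $o(1)$. In such a state every slow owner pays at least $1-o(1)$ for communication. Sending the load of each $k_{tvu}$ to $b_{tv}$ therefore shows that
\[
M^2-o(1)\le F^*\le(1+\gamma/8)M^2+o(1).
\]
For small $\eta$ we get $F_0\le2F^*$ and, as $n\le M^2$, also $\tau\ge1/2$. Since $c_{\max}\le6\cdot2^\Lambda$, the list of $L$ scales with $R_1=1/2$ is adequate.

(time) Consider the first $M/8$ rounds. Exchanges involving slow servers move load $o(1)$ in total, uniformly over all rules. By~\eqref{eq:kkt}, for small $\eta$ an exchange between $a_u$ and another fast server removes requests of $k_{tvu}$ from $a_u$ only if that server is $b_{tv}$.

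The expected number of steps with a fast initiator is at most $M^2/4$. So with probability at least $1/2$, at least half of the $M^2$ pairs $(a_u,b_{tv})$ do not meet. The corresponding owners still pay $1+\gamma-o(1)$ each. Then, for small $\eta$,
\[
F\ge(1+\gamma/2)M^2-o(1)>(1+\gamma/4)F^*\ge(1+\eps)F^*.\qedhere
\]
\end{proof}

\subsection{MinE in general networks}

Theorem~\ref{thm:all} chooses the initial state. We now show that in high dimension MinE reaches a state of this kind on its own.

\begin{theorem}\label{thm:sqrt}
For infinitely many $m$ there is an instance of the linear model, with metric latencies in $\{0,10,11,20\}$ and speed ratio at most $m^7$, on which MinE started from the local state has $T_{0.03}\ge\sqrt m/11$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
(network) Let $N\to\infty$, $\eta=N^{-12}$ and $u,v\in\{1,\dots,N\}$. There are $m=N^2+3N$ servers:
\begin{center}
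\begin{tabular}{l|cccc}
server & $k_{uv}$ & $a_u$ & $y_u$ & $b_v$\\\hline
speed & $\eta$ & $2N$ & $2N$ & $N^2$\\
own load & $1$ & $0$ & $12N$ & $0$
\end{tabular}
\end{center}
The servers $k_{uv}$ are \emph{slow} and the others are \emph{fast}. The servers $a_u$ and $y_u$ are at latency $0$ and form \emph{site} $u$. The server $k_{uv}$ is at latency $10$ from site $u$ and $11$ from $b_v$. All other latencies between distinct servers are $20$. The triangle inequality holds.

The price of a fast server never exceeds $6.5N$. By~\eqref{eq:kkt}, the prices of two servers differ by at most $20$ after their exchange. Put $\xi=7N\eta$. Then a slow server holds at most $\xi$ after an exchange with a fast one, and two slow servers end their exchange with loads differing by at most $\xi$.

(stages) Call a slow server \emph{empty} if its load is at most $\xi$. Call it a \emph{holder of size $2^{-t}$} if its load is within $t\xi$ of $2^{-t}$, and all but at most $t\xi$ of that load belongs to one slow owner. We claim that the run begins with stages $t=0,1,\dots$, one for each $w=2^{-t}\ge N^{-4}$, with the following property. During the stage, every slow server is empty or a holder of size $w$ or $w/2$. The stage ends when no holder of size $w$ is left. Initially all slow servers are holders of size $1$.

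In every state, communication and the fast servers contribute $O(N^3)$ to $F$. Hence $\eta\cdot\impr(i,j)$ is, up to $O(N^{-9})$, the decrease of $\frac12\sum l^2$ over the slow servers. Give empty servers size $0$. Up to the same error, $\eta\cdot\impr(i,j)$ is then $x^2/2$ for a fast server and a slow server of size $x$, it is $(x-x')^2/4$ for slow servers of sizes $x$ and $x'$, and it is $0$ for two fast servers. Since $w^2\ge N^{-8}$, MinE acts as follows.
\begin{itemize}
\item An empty initiator picks a holder of size $w$. Both become holders of size $w/2$, as the two tolerances grow by at most $\xi$.
\item A fast initiator picks a holder of size $w$, which becomes empty.
\item A holder picks a fast server and becomes empty. For size $w$ this is because $w^2/2>w^2/4$, and for size $w/2$ because $w^2/8>w^2/16$.
\end{itemize}
This proves the claim. A stage removes at most $N^2$ holders of size $w$ and creates at most $2N^2$ of size $w/2$. Each step removes a holder, so a stage has at most $3N^2$ steps. All stages together take $O(N^2\log N)$ steps. By the Chernoff and union bounds, with probability $1-o(1)$ no server initiates more than $\sqrt N$ of these steps. We assume this event.

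(destinations) We show by induction that during the stages an initiating holder, whose load $x$ belongs mostly to $k=k_{uv}$, picks $a_u$.

For a fast $j$, let $F_j$ be the cost after moving all the holder's requests to $j$. The exchange with $j$ leaves at most $\xi$ on the holder, so it results in a cost between $F_j-O(N\xi)$ and $F_j$. As $x\ge N^{-4}/3$, both $N\xi$ and the load of other owners on the holder are $o(x)$. Also $x/(2s_j)=o(1)$. Up to a term independent of $j$, the cost after the exchange is therefore
\[
x\bigl(c_{kj}+p_j+o(1)\bigr).
\]

By induction, $a_u$ holds at most $N$ requests of the owners $k_{u1},\dots,k_{uN}$, at most $2\sqrt N$ requests that it took as an initiator, and $o(1)$ others. So $c_{kj}+p_j\le10.5+o(1)$ for $j=a_u$. No two fast servers have met yet, so $y_u$ has lost at most $\xi$ per step, and its value is at least $16-o(1)$. Every other fast server has value at least $11$. Thus the holder picks $a_u$.

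Let $S$ be the sum, over all $u$ and $v$, of the load of $k_{uv}$ held at site $u$. When the stages end, the slow servers hold $O(N^{-2})$ in total, and fast initiators have taken at most $6N^{3/2}$. Hence $S=N^2-o(N^2)$. The total load of the slow servers grows by at most $\xi$ per step, so it remains $o(1)$ until step $N^3$.

(slow repair) Consider an exchange between a server $i$ of site $u$ and a fast server $j\ne b_v$ outside this site. Suppose that afterwards $j$ holds requests of $k_{uv}$. Then~\eqref{eq:kkt} gives $p_i\ge p_j+10$. By~\eqref{eq:kkt} with $i$ and $j$ swapped, every owner with requests on $i$ is then within latency $10$ of $i$. These owners have total load $13N$, so $p_i\le6.5$, a contradiction.

Consequently, an exchange between two fast servers decreases $S$ by at most $1$. Any other exchange decreases it by at most $\xi$. The first $\lfloor mN/10\rfloor$ steps have at most $0.3N^2$ fast initiators in expectation, and at most $0.4N^2$ with probability $1-o(1)$. In that case $S\ge N^2/2$ after these steps.

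(cost) Each of the $2N$ servers at the sites satisfies $l^2/(4N)\ge3l-9N$. So $F+18N^2$ is at least the total obtained by charging every request its latency, plus $3$ if it is held at a site. A request of $y_u$ is charged at least $3$. A request of $k_{uv}$ is charged at least $11$ on any fast server, and $13$ at site $u$. Hence
\[
F\ge(36+11-18)N^2+2S-o(1)\ge30N^2-o(1).
\]
Splitting the load of $y_u$ evenly within its site, and sending the load of $k_{uv}$ to $b_v$, gives $F^*\le29N^2+N/2$. Since $30/29>1.03$ and $F$ never increases, $T_{0.03}\ge N/10\ge\sqrt m/11$.
\end{proof}

\section{Extension: changing loads}

Proposition~\ref{prop:error} does not depend on how a state was reached. It therefore also shows that MinE follows a moving optimum. Suppose that after each step every $n_k$ is multiplied by a factor in $[e^{-\beta},e^{\beta}]$, while the relay fractions $r_{kj}/n_k$ are kept. The factors may be chosen by an adaptive adversary.

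\begin{corollary}
Let the network have dimension $d$, and let $c_{\max}\le2^{L-1}\tau$ at all times. Let $W$ be as in Proposition~\ref{prop:error}. If $m\beta\le\eps/(32qW(\eps/2))$, then under MinE the relative error $Z_t$ after $t$ steps satisfies $\limsup_t\E Z_t\le2\eps$.
\end{corollary}
\begin{proof}
Let $a=1/(mW(\eps/2))$. By Proposition~\ref{prop:error}, an exchange turns an error $Z$ into an expected error of at most $(1-a)Z+a\eps$. For $Z\le\eps$ this holds trivially. By~\eqref{eq:growth}, the change of loads alters each of $F$ and $F^*$ by a factor of at most $e^{(q+1)\beta}$. So it multiplies $1+Z$ by at most $e^{4q\beta}\le1+a\eps/4$. Therefore $\E Z_{t+1}\le(1-3a/4)\E Z_t+3a\eps/2$, and the claim follows.
\end{proof}

The permitted change per round, $m\beta$, does not depend on the number of servers.

\section{Related work}

The model, the exchange and MinE come from~\cite{SR12}. The closest analysis is~\cite{SR14}, which bounds the convergence time of a centralized algorithm and of exchanges with random peers. It allows any convex load functions with bounded derivatives, and its bounds involve these derivatives and the total load. We assume~\eqref{eq:growth} instead and obtain bounds on the relative error. We know of no earlier polylogarithmic bound for pairwise exchanges with latencies, and of no earlier lower bound for MinE.

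Other distributed methods for geographic load balancing update a whole routing vector after consulting all eligible servers. Liu et al.~\cite{Liu} prove convergence of such methods and show that a sparse optimal routing exists. Lemma~\ref{lem:sparse} applies the same classical cycle argument to the transfers towards the optimum. Balseiro et al.\ analyze gradient routing under delayed feedback, first locally~\cite{BMW} and then globally~\cite{DLB}. We do not model such delays. Block-coordinate Frank--Wolfe methods~\cite{LJSP}, applied to a closely related transport problem in~\cite{FK}, also inspect all destinations in each update. The short step towards the optimum in Section~\ref{sec:distance} is the standard device of that literature.

Polylogarithmic bounds are known for load balancing without latencies in the CONGEST model~\cite{ABL,ALPZ}, and recently for unrelated machines and mixed packing--covering programs~\cite{BGW}. There a node may address all its neighbors in each round. In our setting this would mean $\Theta(m^2)$ contacts per round, compared with our $m$.

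For pairwise averaging, convergence is governed by the spectrum of the communication graph~\cite{BGPS,SS}. Choosing partners by distance is known to speed up information spreading~\cite{KKD} and averaging~\cite{DSW}. The ring rule adapts this idea and the rings of neighbors of Meridian~\cite{WSS}. Our grouping by pairs of cells follows well-separated pair decompositions~\cite{CK,HM}, which have been used in centralized transportation algorithms~\cite{AFPVX}.

\section{Conclusions}

In networks of fixed dimension, pairwise exchanges balance delay and congestion in a number of rounds governed by the accuracy, the number of distance scales and the initial error. Greedy partners have the best possible worst-case dependence on the first two. For comparable servers, a fixed distribution of partners is almost as good. In general metrics, greedy partners can take polynomially many rounds.

Several questions remain open. We do not know whether the term $L\log(F_0/F^*)$ is necessary, or whether Theorem~\ref{thm:sqrt} holds with equal speeds. The homogeneous network, in which all latencies are equal, has no fixed dimension, so Theorem~\ref{thm:mine} does not explain the simulations of~\cite{SR12} on it. Finally, our upper bounds use independent random initiators, and it would be useful to extend them to an arbitrary order within each round.

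\begin{thebibliography}{99}

\bibitem{AFPVX}
P.~K. Agarwal, K.~Fox, D.~Panigrahi, K.~R. Varadarajan, and A.~Xiao.
Faster algorithms for the geometric transportation problem. In \emph{SoCG}, 2017.

\bibitem{ALPZ}
S.~Ahmadian, A.~Liu, B.~Peng, and M.~Zadimoghaddam.
Distributed load balancing: A new framework and improved guarantees. In \emph{ITCS}, 2021.

\bibitem{ABL}
S.~Assadi, A.~Bernstein, and Z.~Langley.
Improved bounds for distributed load balancing. In \emph{DISC}, 2020.

\bibitem{Assouad}
P.~Assouad.
Plongements lipschitziens dans $\mathbb{R}^n$. \emph{Bull. Soc. Math. France}, 111, 1983.

\bibitem{BMW}
S.~R. Balseiro, V.~S. Mirrokni, and B.~Wydrowski.
Load balancing with network latencies via distributed gradient descent. arXiv:2504.10693, 2025.

\bibitem{DLB}
S.~R. Balseiro, B.~Wydrowski, et~al.
DLB: Distributed load balancing at scale for generative AI inference. arXiv:2609.21079, 2026.

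\bibitem{BGW}
A.~Bernstein, A.~Gupta, and Z.~Wang.
Distributed load balancing on unrelated machines. arXiv:2607.10075, 2026.

\bibitem{BGPS}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah.
Randomized gossip algorithms. \emph{IEEE Trans. Inf. Theory}, 52(6), 2006.

\bibitem{CK}
P.~B. Callahan and S.~R. Kosaraju.
A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{J. ACM}, 42(1), 1995.

\bibitem{DSW}
A.~G. Dimakis, A.~D. Sarwate, and M.~J. Wainwright.
Geographic gossip: Efficient averaging for sensor networks. arXiv:0709.3921, 2007.

\bibitem{FK}
T.~Fukunaga and H.~Kasai.
Fast block-coordinate Frank--Wolfe algorithm for semi-relaxed optimal transport. arXiv:2103.05857, 2021.

\bibitem{HM}
S.~Har-Peled and M.~Mendel.
Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J. Comput.}, 35(5), 2006.

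\bibitem{KKD}
D.~Kempe, J.~Kleinberg, and A.~Demers.
Spatial gossip and resource location protocols. \emph{J. ACM}, 51(6), 2004.

\bibitem{LJSP}
S.~Lacoste-Julien, M.~Jaggi, M.~Schmidt, and P.~Pletscher.
Block-coordinate Frank--Wolfe optimization for structural SVMs. In \emph{ICML}, 2013.

\bibitem{Liu}
Z.~Liu, M.~Lin, A.~Wierman, S.~H. Low, and L.~L.~H. Andrew.
Greening geographical load balancing. In \emph{SIGMETRICS}, 2011.

\bibitem{SS}
T.~Sauerwald and H.~Sun.
Tight bounds for randomized load balancing on arbitrary network topologies. In \emph{FOCS}, 2012.

\bibitem{SR12}
P.~Skowron and K.~Rzadca.
Network delay-aware load balancing in selfish and cooperative distributed systems. arXiv:1212.0421, 2012.

\bibitem{SR14}
P.~Skowron and K.~Rzadca.
We are impatient: Algorithms for geographically distributed load balancing with (almost) arbitrary load functions. arXiv:1402.2090, 2014.

\bibitem{WSS}
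B.~Wong, A.~Slivkins, and E.~G. Sirer.
Meridian: A lightweight network location service without virtual coordinates. In \emph{SIGCOMM}, 2005.

\end{thebibliography}
\end{document}
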